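\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\bit}[1]{\textit{\textbf{#1}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathbf{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bfseries A Short Proof of the Regret Bound for Deterministic\\
Sequencing of Exploration and Exploitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $O(T^{2/3}\log T)$ regret bound of Gupta and
Srivastava for the Deterministic Sequencing of Exploration and Exploitation
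(DSEE) algorithm in a finite discounted Markov decision process (MDP).
Exploration splits into uninterrupted rounds whose lengths have geometric
tails. Exploitation has finite total regret by the strong law of large
numbers. These two facts give the bound with probability one, for the same
algorithm and under the same assumptions. Separately, we prove a finite-time
version with explicit constants.
\end{abstract}

\section{Introduction}

In model-based reinforcement learning (RL), an agent estimates an unknown MDP
while controlling it. Robust MDPs~\cite{iyengar,nilim} guard against estimation
error by planning for the worst model near the estimate, but a robust policy
need not collect the data that would improve that estimate. Gupta and
Srivastava~\cite{gs} therefore alternate phases of uniformly random exploration
with geometrically longer phases of robust exploitation. Their main
result~\cite[Theorem~2]{gs} states that this DSEE algorithm has regret
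$O(T^{2/3}\log T)$ with probability at least $1-\delta$.

The only earlier proof known to us is the one in~\cite{gs}. It passes through
five lemmas and an intermediate theorem. For exploitation, it combines
Hoeffding's inequality, an $L^1$ deviation bound for empirical
distributions~\cite{weissman}, and an extension of a loss bound for perturbed
MDPs~\cite{mastin}. For exploration, it joins the phases into one Markov chain
on state-action pairs, applies a Chernoff bound based on the mixing
time~\cite{chung}, and accounts separately for the hitting times at the joins.

We show that the theorem needs none of these tools. Exploitation does not
require a rate of convergence, because finitely many action values that
converge must eventually rank the actions correctly. Exploration does not
require a long Markov chain, because a phase can end only when the smallest
sample count increases. Between two such increases the agent acts uniformly at
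random without interruption, and it suffices to bound one such stretch.

Several ideas that we use come from earlier work. Combining forced exploration
with the strong law goes back to Robbins~\cite{robbins}. In the bandit version
of DSEE, Vakili, Liu, and Zhao~\cite{vakili} already arrange for exploration to
determine the order of the regret. Ramani and Ghate~\cite{ramani} prove that
robust policies built from independent observations of transitions are
eventually optimal when the uncertainty sets shrink. Lemma~\ref{lem:exploit}
below is this fact for estimated rewards and online data, and we prove it
directly. Measuring exploration by a covering length follows Even-Dar and
Mansour~\cite{evendar}; Liu and Brunskill~\cite{liu} study this length for the
uniform policy.

This note contributes (i) a proof of the regret bound from two short lemmas,
which also raises the probability from $1-\delta$ to one, and (ii) a supplement,
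not used in that proof, which gives explicit finite-time constants.

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:algorithm}
recalls the algorithm. Section~\ref{sec:analysis} proves the regret bound.
Section~\ref{sec:finite} contains the supplement, and
Section~\ref{sec:conclusions} concludes.

\section{Background and Problem Formulation}\label{sec:background}

Let $(\cS,\cA,R,\PP,\gamma)$ be an MDP with discount factor $\gamma\in(0,1)$.
Taking action $a$ in state $s$ produces a random reward in $[0,R_{\max}]$ with
mean $\overline R(s,a)$ and a next state with distribution $\PP(s,a)$. The value
$V^\pi$ of a policy and the optimal value $V^*$ lie in $[0,V_{\max}]$, where
$V_{\max}=R_{\max}/(1-\gamma)$. For $V\in\mathbb R^{\cS}$, write
\[
 BV(s,a)=\overline R(s,a)+\gamma\,\PP(s,a)\cdot V,\qquad Q^*=BV^*.
\]
We use the Bellman equations~\cite[Chapter~6]{puterman}:
$V^*(s)=\max_aQ^*(s,a)$; a deterministic stationary policy $\pi$ satisfies
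$V^\pi(s)=BV^\pi(s,\pi(s))$; and $\pi$ is optimal if $\pi(s)$ maximizes
$Q^*(s,\cdot)$ for every $s$.

In epoch $j$, the agent holds estimates $\hat R_j,\hat\PP_j$ and a radius
$\rho_j$. The robust counterpart of $B$ is
\begin{equation}\label{eq:robust}
 B_jV(s,a)=\min\bigl\{r+\gamma\,p\cdot V:\ |r-\hat R_j(s,a)|\le\rho_j,\
 \|p-\hat\PP_j(s,a)\|_1\le\rho_j\bigr\},
\end{equation}
where $r$ is real and $p$ is a probability vector. As a minimum of
$\gamma$-Lipschitz functions, it satisfies
\begin{equation}\label{eq:contraction}
 \|B_jV-B_jW\|_\infty\le\gamma\|V-W\|_\infty .
\end{equation}
Hence the robust Bellman equation $V_j(s)=\max_aB_jV_j(s,a)$ has a unique
solution~\cite{iyengar,nilim}. Put $Q_j=B_jV_j$. The \emph{robust policy}
$\hat\pi_j$ selects in each state $s$ any maximizer of $Q_j(s,\cdot)$, and its
\emph{loss} is $\ell_j=\|V^*-V^{\hat\pi_j}\|_\infty$.

\begin{definition}[\bit{Cumulative regret}~\cite{gs}]
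If $\pi_t$ is the stationary policy in use at step $t$, then
$\Reg_T=\sum_{t=1}^T\|V^*-V^{\pi_t}\|_\infty$.
\end{definition}

\section{DSEE Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg} is the algorithm of~\cite{gs}. For a given $\eta>1$, its
parameters are
\begin{gather}
 \epsilon_j=\delta_j=\eta^{-j/3},\qquad
 K=4+\frac{2\gamma R_{\max}}{(1-\gamma)^2},\qquad
 \rho_j=\frac{\epsilon_j}{K},\notag\\
 U_j=\frac1{\rho_j^2}\max\left\{\frac{R_{\max}^2}{2}
 \log\frac{4|\cS||\cA|}{\delta_j},\
 2\log\frac{2(2^{|\cS|}-2)|\cS||\cA|}{\delta_j}\right\}.\label{eq:U}
\end{gather}
As in~\cite{gs}, this formula presupposes $|\cS|\ge2$.

\begin{algorithm}[ht]
\caption{DSEE~\cite{gs}}\label{alg}
\begin{algorithmic}[1]
\State Let $s_0^{\mathrm{end}}$ be the initial state, and set $n(s,a)=0$ for all $(s,a)$.
\For{epoch $j=1,2,\dots$}
 \While{$\min_{s,a}n(s,a)<U_j$}\Comment{exploration phase}
  \State In the current state $s$, take a uniformly random action $a$.
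  \If{$s_{j-1}^{\mathrm{end}}$ is $s$ or an earlier state of this phase}
   \State Record the reward and next state, and add one to $n(s,a)$.
  \EndIf
 \EndWhile
 \State Let $s_j^{\mathrm{end}}$ be the current state.
 \State Let $\hat R_j,\hat\PP_j$ be the empirical means and frequencies of all records so far.
 \State Follow $\hat\pi_j$ for $\lceil\eta^j\rceil$ steps.\Comment{exploitation phase}
\EndFor
\end{algorithmic}
\end{algorithm}

We keep the assumptions of~\cite{gs}:
\begin{itemize}
\item[(A1)] $\cS$ and $\cA$ are finite.
\item[(A2)] Under the uniform policy, the state has a unique stationary
distribution $\phi$, and $\phi$ is positive everywhere.
\end{itemize}
Every closed class of a finite chain carries a stationary distribution, so (A2)
makes the chain irreducible. The uniform policy thus tries every state-action
pair sooner or later, almost surely. We may therefore fix a \emph{covering
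length} $L$: an integer such that, from every initial state, $L$ uniform steps
try every pair with probability at least $7/8$.

\section{Analysis of DSEE Algorithm}\label{sec:analysis}

\begin{theorem}[\bit{Regret of DSEE}]\label{thm:main}
Under (A1)--(A2), with probability one,
\begin{equation}\label{eq:main}
 \limsup_{T\to\infty}\frac{\Reg_T}{T^{2/3}\log T}
 \le L\,V_{\max}K^2\eta^{2/3}\max\{R_{\max}^2,4\}.
\end{equation}
In particular, for each $\delta\in(0,1)$ there is a deterministic $C_\delta$ such
that, with probability at least $1-\delta$, we have
$\Reg_T\le C_\delta T^{2/3}\log T$ for all $T\ge2$.
\end{theorem}

This contains the regret bound of~\cite[Theorem~2]{gs}. The numbers
$\delta^{\alpha_i}$ in that statement only divide up the failure probability and
are not inputs of the algorithm. The proof uses one lemma for each kind of
phase. Let $\alpha_j$ be the length of exploration phase $j$, including its
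unrecorded steps.

\begin{lemma}[\bit{Length of exploration}]\label{lem:explore}
For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
 \sum_{j=1}^k\alpha_j\le2L\bigl(3\lceil U_k\rceil+\log_2(1/\delta)\bigr)
 \quad\text{for all }k.
\]
Hence, almost surely, every phase ends and
$\sum_{j\le k}\alpha_j\le(6L+o(1))U_k$.
\end{lemma}

\begin{proof}
Let \emph{round} $m$ consist of the exploration steps that begin with
$\min_{s,a}n(s,a)=m-1$. The first $k$ exploration phases are exactly the first
$\lceil U_k\rceil$ rounds. A nonempty phase ends only when this minimum
increases, so no round is interrupted by exploitation.

From any state, a block of $2L$ uniform steps tries every pair in each of its
two halves with probability at least $3/4$. No round can outlast such a block:
the first half visits $s_{j-1}^{\mathrm{end}}$, so recording is on, and the second
half then increases every count. Let $G_m$ be the length of round $m$ divided by
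$2L$ and rounded up, and let $\mathcal F_m$ be the history at its start. By the
Markov property, $\Prob(G_m>i\mid\mathcal F_m)\le4^{-i}$, so
\[
 \E[2^{G_m}\mid\mathcal F_m]\le\sum_{i\ge1}2^i4^{1-i}=4 .
\]
Thus $\E[2^{G_1+\dots+G_m}]\le4^m$, and Markov's inequality gives
\[
 \Prob\bigl(G_1+\dots+G_m>3m+\log_2(1/\delta)\bigr)\le2^{-m}\delta .
\]
Summing over $m\ge1$ proves the first claim. The second follows because
$U_k\to\infty$ and $\delta$ is arbitrary.
\end{proof}

\begin{lemma}[\bit{Eventual optimality}]\label{lem:exploit}
Almost surely, $\ell_j=0$ for all large $j$.
\end{lemma}

\begin{proof}
Whether a step is recorded does not depend on its outcome. We may therefore draw
in advance an i.i.d.\ sequence of outcomes (reward, next state) for each pair,
and let the $i$-th recorded step at that pair use the $i$-th term
(cf.~\cite[Section~4.6]{ls}). The estimates in epoch $j$ are averages over
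initial segments of length at least $U_j\to\infty$. By the strong law,
$\hat R_j\to\overline R$ and $\hat\PP_j\to\PP$ almost surely. Since also
$\rho_j\to0$, \eqref{eq:robust} gives $B_jV^*\to Q^*$.

By \eqref{eq:contraction} and $\|V_j-V^*\|_\infty\le\|Q_j-Q^*\|_\infty$,
\[
 \|Q_j-Q^*\|_\infty\le\gamma\|Q_j-Q^*\|_\infty+\|B_jV^*-Q^*\|_\infty ,
\]
so $Q_j\to Q^*$. For large $j$, each of the finitely many strict inequalities
$Q^*(s,a)<Q^*(s,a')$ then holds for $Q_j$ as well. Every maximizer of
$Q_j(s,\cdot)$ therefore maximizes $Q^*(s,\cdot)$, and $\hat\pi_j$ is optimal.
\end{proof}

\begin{proof}[\bit{Proof of Theorem~\ref{thm:main}}]
Let $k=k(T)=1+\lfloor\log_\eta T\rfloor$, so that $T<\eta^k\le\eta T$. The first
$T$ steps lie within the first $k$ epochs. Hence
\begin{equation}\label{eq:split}
 \Reg_T\le V_{\max}\sum_{j=1}^k\alpha_j+\sum_{j=1}^k\lceil\eta^j\rceil\ell_j .
\end{equation}
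Almost surely, the first sum is at most $(6L+o(1))U_k$ by
Lemma~\ref{lem:explore}, and the second stays bounded by
Lemma~\ref{lem:exploit}. By \eqref{eq:U},
\[
 U_k\sim\tfrac16K^2\max\{R_{\max}^2,4\}\,(\eta^k)^{2/3}\log\eta^k ,
\]
which gives \eqref{eq:main}. In particular
$\sup_{T\ge2}\Reg_T/(T^{2/3}\log T)$ is almost surely finite, and we take
$C_\delta$ to be its $(1-\delta)$-quantile.
\end{proof}

\begin{remark}[\bit{The leading constant}]
The proof in~\cite{gs} expresses its constant through
$\phi_{\min}=\min_s\phi(s)/|\cA|$ instead of $L$. That form can be recovered. From
some epoch on no exploration phase is empty, and the recorded steps then form
one trajectory of the uniform policy. By the ergodic theorem, the frequency of
$(s,a)$ along it tends to $\phi(s)/|\cA|$, so the first $k$ epochs contain
$(1+o(1))U_k/\phi_{\min}$ recorded steps. The $w_j$ unrecorded steps of
exploration phase $j$ lie in its first round, so $\E[w_j]$ is bounded. Thus,
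almost surely, $\sum_jw_j/j^2<\infty$ and $\sum_{j\le k}w_j=O(k^2)=o(U_k)$. We may
therefore replace $L$ by $1/(6\phi_{\min})$ in \eqref{eq:main}.
\end{remark}

\section{Finite-Time Guarantees}\label{sec:finite}

The proof of the regret bound is complete, and the constant in \eqref{eq:main}
does not involve the gaps between action values. The epoch from which
Lemma~\ref{lem:exploit} applies may involve them. We now show that $C_\delta$
can also be chosen free of these gaps. The case $\lambda=1$ of part~(i) below is
the per-epoch accuracy that the statement of~\cite[Theorem~2]{gs} attaches to
$\epsilon_j$ and $\delta_j$.

\begin{theorem}[\bit{Explicit bounds}]\label{thm:finite}
Under (A1)--(A2), the following hold.
\begin{itemize}
\item[(i)] $\Prob(\ell_j>\lambda\epsilon_j)\le\delta_j^{\lambda^2}$ for all $j$ and
all $\lambda\ge1$.
\item[(ii)] For each $\delta\in(0,1)$, with probability at least $1-\delta$, for
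all $T\ge1$,
\[
 \Reg_T\le2LV_{\max}\Bigl(3\lceil U_{k(T)}\rceil+\log_2\frac2\delta\Bigr)
 +\frac{2\sqrt{1+3\log_\eta(3/\delta)}}{1-\eta^{-2/3}}\,(\eta T)^{2/3}.
\]
\end{itemize}
\end{theorem}

We replace the strong law by the maximal form of Hoeffding's
inequality~\cite{hoeffding,howard}: if $\bar X_n$ are the sample means of i.i.d.\
variables in $[0,1]$ with mean $\nu$, then for $U,x>0$,
\begin{equation}\label{eq:hoeffding}
 \Prob(\bar X_n-\nu\ge x\text{ for some }n\ge U)\le e^{-2Ux^2}.
\end{equation}
This is Ville's inequality for the supermartingale
$\exp(4xn(\bar X_n-\nu)-2nx^2)$. The union bound over subsets below is the device
of~\cite{weissman}, and the comparison of values is a variant of the simulation
lemma~\cite{kearns}.

\begin{proof}
(i) Write $\rho=\rho_j$, $H=1/(1-\gamma)$, and $b=\min\{1,R_{\max}/2\}$. Consider
the event that
\begin{equation}\label{eq:good}
 |\hat R_j(s,a)-\overline R(s,a)|\le b\lambda\rho,\qquad
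 \|\hat\PP_j(s,a)-\PP(s,a)\|_1\le\lambda\rho\qquad\text{for all }(s,a).
\end{equation}
We apply \eqref{eq:hoeffding} with $U=U_j$ to the sequences in the proof of
Lemma~\ref{lem:exploit}. The reward conditions are $2|\cS||\cA|$ one-sided
bounds with $x=b\lambda\rho/R_{\max}$. Each fails with probability at most
$(\delta_j/(4|\cS||\cA|))^{\lambda^2}$, by the first term of \eqref{eq:U} if $b=1$
and by the second otherwise. Since
$\|p-q\|_1=2\max_{D\subseteq\cS}(p(D)-q(D))$, the transition conditions are
$N=(2^{|\cS|}-2)|\cS||\cA|$ one-sided bounds with $x=\lambda\rho/2$. Each fails
with probability at most $(\delta_j/(2N))^{\lambda^2}$. As $\lambda\ge1$,
\eqref{eq:good} fails with probability at most $\delta_j^{\lambda^2}$.

Assume \eqref{eq:good}, and let $0\le V\le V_{\max}$. Probability vectors satisfy
$|(p-q)\cdot V|\le\frac12\|p-q\|_1V_{\max}$. In \eqref{eq:robust}, the minimizing
reward is $\hat R_j(s,a)-\rho$, every admissible $p$ is within $2\lambda\rho$ of
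$\PP(s,a)$, and $p=\hat\PP_j(s,a)$ is within $\lambda\rho$. Hence
$u\le B_jV-BV\le v$, where
\[
 u=-\rho-\lambda\rho(b+\gamma V_{\max}),\qquad
 v=-\rho+\lambda\rho(b+\tfrac12\gamma V_{\max}).
\]
Put $y=\min_s(V_j-V^*)(s)$ and $z=\max_s(V_j-V^{\hat\pi_j})(s)$. The map $B_j$ is
monotone and satisfies $B_j(V+c)=B_jV+\gamma c$ for constants $c$, so
\begin{align*}
 V_j(s)&\ge\max_aB_jV^*(s,a)+\gamma y\ge V^*(s)+u+\gamma y,\\
 V_j(s)&\le B_jV^{\hat\pi_j}(s,\hat\pi_j(s))+\gamma z
 \le V^{\hat\pi_j}(s)+v+\gamma z .
\end{align*}
Thus $y\ge Hu$ and $z\le Hv$, and
\[
 \ell_j\le z-y\le\lambda\rho\bigl(2bH+\tfrac32\gamma R_{\max}H^2\bigr).
\]
Finally, $2(H-2)\le H(H-1)=\gamma H^2$ gives
$2bH\le4b+b\gamma H^2\le4+\frac12\gamma R_{\max}H^2$. Therefore
$\ell_j\le\lambda\rho K=\lambda\epsilon_j$.

(ii) Take $\lambda^2=1+3\log_\eta(3/\delta)$. By (i), $\ell_j\le\lambda\eta^{-j/3}$
for all $j$, except with probability at most $\sum_{j\ge1}(\delta/3)^j\le\delta/2$.
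The second sum in \eqref{eq:split} is then at most
$2\lambda\sum_{j\le k}\eta^{2j/3}\le2\lambda(\eta T)^{2/3}/(1-\eta^{-2/3})$.
Lemma~\ref{lem:explore}, applied with $\delta/2$, bounds the first sum.
\end{proof}

\begin{remark}[\bit{Random quantities}]
The argument in~\cite{gs} bounds the exploitation regret and the unrecorded steps
by their expectations, and it treats the sample counts as independent of the
estimates. Theorems~\ref{thm:main} and~\ref{thm:finite} bound the realized regret.
They need no such independence, because the strong law and
\eqref{eq:hoeffding} cover all large sample sizes at once.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We derived the $O(T^{2/3}\log T)$ regret bound for DSEE from two facts: the time
needed to raise the smallest sample count by one has a geometric tail, and the
robust policy is eventually optimal. Beyond the Bellman equations, the proof
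uses only the Markov property, Markov's inequality, and the strong law of large
numbers, and it gives the bound almost surely. Concentration of the estimates is
needed only to make the finite-time constants explicit.

\end{document}
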